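# Causal Inference (C-inf) — worst case typical phase transitions beyond the block mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal inference (C-inf) through low-rank recovery, where the counterfactual entries of a panel with Haar distributed row and column spans are imputed by nuclear norm minimization. Capponi and Stojnic found the worst case phase transition (PT) of this procedure for a square panel with one square block missing. We obtain the PT in closed form for every staggered adoption pattern and every aspect ratio, with two-sided finite sample bounds. The same formula holds whenever the graph of observed entries is distance-hereditary. We also prove that *every* mask has a sharp worst case PT. Its window has width $O(\sqrt n)$, where $n$ is the larger dimension, and this order is optimal. Finally, we find the corresponding closed form PT for independent singular vectors.

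**Index Terms:** Causal inference; Matrix completion; Staggered adoption; Nuclear norm; Phase transitions.

## 1 Introduction

In a panel study, the untreated outcome of a unit can no longer be seen once that unit is treated. Estimating these counterfactuals is the basic task of causal inference. Units are seldom treated all at once: laws, therapies and software updates typically reach different units at different dates.

Standard approaches rely on unconfoundedness [23], synthetic control [1], or matrix completion [4]. We follow the third. Error bounds under staggered adoption are given in [4, 6, 11, 26], and general deterministic masks are studied in [10, 18]. These works do not locate the rank at which exact recovery breaks down. Sharp transitions are well understood for Gaussian measurements [2, 21], but that theory uses the randomness of the measurements.

The closest work is by Capponi and Stojnic. They consider an $n\times n$ matrix of rank $\beta n$ with Haar distributed, possibly dependent, spans, from which a square block of side $(1-\eta)n$ is missing. Their main theorem [7, Theorem 2] places the worst case PT at
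$$\beta=\tfrac12-\sqrt{\eta-\eta^2}.\tag{1}$$
They show in [8] that this value doubles for independent singular vectors, and they treat approximately low rank in [9]. All three results are asymptotic and concern one square block.

Our contributions are as follows.

1. We attach an angle $\varphi$ to each $n_1\times n_2$ mask. For a class containing all staggered masks, the worst case critical rank is
$$\kappa=\frac{n_1n_2\cos^2\varphi}{n_1+n_2+2\sqrt{n_1n_2}\,\sin\varphi}.\tag{2}$$
The bounds hold at every size, with any number of adoption dates (Theorem 2). Formula (1) is a special case.
2. Every mask has a sharp worst case PT, with a window of optimal order (Theorem 3).
3. For independent singular vectors and the masks of item 1, the critical rank $k$ asymptotically solves $k(n_1+n_2-k)=n_1n_2\cos^2\varphi$ (Theorem 4). This contains the PT of [8].

## 2 Mathematics of causal inference

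### 2.1 Low rank recovery and matrix completion

Let $X_{sol}=U\Sigma V^\top\in\mathbb R^{n_1\times n_2}$ be the compact SVD of a rank-$k$ matrix, with column span $\mathcal U$ and row span $\mathcal V$. Rows are units and columns are times. The mask $M\in\{0,1\}^{n_1\times n_2}$ marks the observed entries and has at least one zero. The two recovery programs are
$$\ell_0^*:\quad\min\ \operatorname{rank}X\quad\text{subject to}\quad M\circ X=M\circ X_{sol},$$
$$\ell_1^*:\quad\min\ \|X\|_*\quad\text{subject to}\quad M\circ X=M\circ X_{sol}.$$
The *$\ell_0^*-\ell_1^*$-equivalence* holds if $X_{sol}$ is the unique solution of both.

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the nuclear, Frobenius and operator (or Euclidean) norms. Put $n=\max(n_1,n_2)$ and $n_0=\min(n_1,n_2)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.2 Staggered and reducible masks

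A mask is *staggered* if each unit $i$ is observed exactly at times $1,\dots,t_i$. A mask is *reducible* if it can be brought to the $1\times1$ matrix $[1]$ by repeatedly deleting

- a row or column that duplicates another one, or
- a row or column that contains exactly one $1$.

Reducible masks are those whose bipartite graph of observed entries is connected and distance-hereditary [5]. We use only the definition above.

A staggered mask with no zero row or column is reducible. Indeed, removing duplicates leaves a triangular matrix of ones. Unless this is $[1]$, we delete its row with a single $1$ and obtain a smaller mask of the same kind.

A *missing rectangle* is a pair $(R,T)$ of nonempty sets of rows and columns with $M=0$ on $R\times T$. Let $a(x)=\arcsin\sqrt x$, and note that $a(x)+a(y)\le\pi/2$ if and only if $x+y\le1$. The *angle of the mask* is
$$\varphi=\varphi(M)=\min\Big\{\frac\pi2,\ \max_{(R,T)\text{ missing}}\Big[a\Big(\frac{|R|}{n_1}\Big)+a\Big(\frac{|T|}{n_2}\Big)\Big]\Big\}.\tag{3}$$
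For a staggered mask the maximum is attained at a corner of the staircase. A zero row or column gives $\varphi=\pi/2$ and $\kappa=0$. Only our failure statements, which hold for all masks, are then relevant. Thus the results below cover all staggered masks.

The number $\kappa$ in (2) satisfies
$$a(\kappa/n_1)+a(\kappa/n_2)+\varphi=\pi/2.\tag{4}$$
To see this, take the triangle whose sides $\sqrt{n_1},\sqrt{n_2}$ enclose the angle $\pi/2+\varphi$. Its altitude onto the third side is $\sqrt\kappa$, so its other two angles are $a(\kappa/n_1)$ and $a(\kappa/n_2)$.

### 2.3 The typical worst case

As in [7], each span is Haar distributed and nothing else is assumed. Define
$$p_k=\sup\ \mathbb P\big(X_{sol}\text{ is not the unique solution of }\ell_1^*\big),\qquad1\le k\le n_0.$$
The supremum is over all random rank-$k$ matrices for which $\mathcal U$ and $\mathcal V$ are each Haar distributed. When we choose a matrix as a function of its spans, the requirements are semialgebraic, so the choice can be made measurably.

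## 3 Causal inference — $\ell_0^*-\ell_1^*$ relaxation equivalence

This section is deterministic. The subdifferential of the nuclear norm at $X_{sol}$ is $\{Z:\|Z\|\le1,\ ZV=U\}$, and its elements also satisfy $Z^\top U=V$. Hence $X_{sol}$ solves $\ell_1^*$ if and only if there is a $Z$ with
$$\|Z\|\le1,\qquad ZV=U,\qquad Z_{ij}=0\ \text{ whenever }M_{ij}=0.\tag{5}$$
Let $U_R$ and $V_T$ consist of the indicated rows, and set $A_R=U_R^\top U_R$ and $B_T=V_T^\top V_T$.

**Theorem 1 (equivalence condition via missing rectangles).**

(i) For any mask, if $X_{sol}$ solves $\ell_1^*$, then $A_R+B_T\preceq I$ for every missing rectangle.

(ii) Every reducible mask has a list $\mathcal F(M)$ of at most $n_1+n_2$ missing rectangles, depending only on $M$, with the following property. If $A_R+B_T\prec I$ for all $(R,T)\in\mathcal F(M)$, then the $\ell_0^*-\ell_1^*$-equivalence holds.

*Proof.* By (5), $U_R=Z_{R,T^c}V_{T^c}$. Therefore $A_R\preceq B_{T^c}=I-B_T$, which is (i). Part (ii) is proved in Appendix A. ∎

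For one block, this is a reformulation of the spectral condition in [7, Corollary 3]. In general it is a matrix version of Hall's marriage condition. For operator norm completions, the reduction of a triangular pattern to its rectangles goes back to Arveson [3] and Parrott [22].

**Remark.** Reducibility cannot simply be dropped. Take a $3\times3$ mask with zeros at $(1,1)$ and $(2,2)$ only, and let
$$U=\begin{pmatrix}1/\sqrt2&0\\1/\sqrt2&0\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}0&1/\sqrt2\\ \sin\epsilon&\cos\epsilon/\sqrt2\\ \cos\epsilon&-\sin\epsilon/\sqrt2\end{pmatrix}.$$
Both rectangle conditions hold strictly for small $\epsilon>0$. Every subgradient has the form $UV^\top+z(1,-1,0)^\top(1,-\cos\epsilon,\sin\epsilon)$. Now $Z_{11}=0$ forces $z=0$, and then $Z_{22}\ne0$. So (5) fails.

Put $h(\mathcal U,R)=\arcsin\|U_R\|$. This is $\pi/2$ minus the smallest angle between $\mathcal U$ and the coordinate subspace $\mathbb R^R$.

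**Corollary 1 (equivalence condition via the spans).**

(i) Suppose $M$ is reducible and $h(\mathcal U,R)+h(\mathcal V,T)<\pi/2$ for all $(R,T)\in\mathcal F(M)$. Then the equivalence holds for every matrix with spans $\mathcal U,\mathcal V$.

(ii) For any mask, if $h(\mathcal U,R)+h(\mathcal V,T)>\pi/2$ for some missing rectangle, then some matrix with these spans does not solve $\ell_1^*$.

*Proof.* In (i), $\|A_R\|+\|B_T\|<1$, so Theorem 1(ii) applies. In (ii), choose the orthonormal bases $U,V$ so that the first coordinate vector is a top eigenvector of both $A_R$ and $B_T$. Then $UV^\top$ violates the condition of Theorem 1(i). ∎

For arbitrary masks we use the familiar sectional null space condition (see [21]). Let $P,Q$ be the projectors onto $\mathcal U,\mathcal V$, and let $\mathcal N=\{W:M\circ W=0\}$.

**Lemma 1.** If a matrix with spans $\mathcal U,\mathcal V$ is not the unique solution of $\ell_1^*$, then some nonzero $W\in\mathcal N$ satisfies
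$$\|PWQ\|_*\ge\|P^\perp WQ^\perp\|_*.\tag{6}$$
If some $W\in\mathcal N$ satisfies (6) strictly, then some matrix with these spans does not solve $\ell_1^*$.

*Proof.* The first claim follows from
$$\|X+W\|_*\ge\|X+PWQ\|_*+\|P^\perp WQ^\perp\|_*\ge\|X\|_*-\|PWQ\|_*+\|P^\perp WQ^\perp\|_*.$$
For the second, choose bases with $\operatorname{tr}(U^\top WV)=\|PWQ\|_*$. Every subgradient $Z$ at $UV^\top$ equals $UV^\top+P^\perp ZQ^\perp$, so $\langle Z,W\rangle>0$. Thus no subgradient is orthogonal to $\mathcal N$. ∎

## 4 Typical worst case analysis of the $\ell_0^*-\ell_1^*$-equivalence

### 4.1 Probabilistic preliminaries

We use four standard results.

**(P1) Gordon's inequality [14].** Let $X_{s,u}$ and $Y_{s,u}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb E(X_{s,u}-X_{s',u'})^2\ge\mathbb E(Y_{s,u}-Y_{s',u'})^2$, with equality when $s=s'$. Then $\mathbb E\min_s\max_uX_{s,u}\le\mathbb E\min_s\max_uY_{s,u}$.

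**(P2) Concentration.** A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(f\ge\mathbb Ef+t)\le e^{-t^2/2}$. A function on $SO(N)$ that is $1$-Lipschitz for $\|\cdot\|_F$ satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-cNt^2}$ under Haar measure. The same holds on a product of two such groups, with $N$ the smaller size [19, Chapter 5].

**(P3) Random projections [12].** If $\Pi$ is a Haar distributed rank-$m$ projector in $\mathbb R^N$ and $\|x\|=1$, then $\mathbb P(\|\Pi x\|^2\le m/(2N))\le e^{-m/11}$. Apply this to the eigenvectors of a fixed $H\succeq0$, and apply Markov's inequality to the total eigenvalue weight of the exceptional ones. This gives
$$\mathbb P\Big(\operatorname{tr}(\Pi H)<\frac m{4N}\operatorname{tr}H\Big)\le2e^{-m/11}.\tag{7}$$

**(P4) Strassen's theorem [24].** Let $\nu,\mu$ be probability measures on a compact metric space, and let $E^s$ be the closed $s$-neighborhood of $E$. Suppose $\nu(E)\le\mu(E^s)+\epsilon$ for all closed $E$. Then $\nu$ and $\mu$ have a coupling under which the distance exceeds $s$ with probability at most $\epsilon$.

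### 4.2 The angle between a Haar subspace and a coordinate subspace

In this subsection $\mathcal U\subset\mathbb R^N$ is Haar distributed of dimension $k$, $|R|=r\ge1$, and $h=h(\mathcal U,R)$. In the linear regime it is classical that $h$ approaches $a(r/N)+a(k/N)$, as long as this is below $\pi/2$ [17, 25]. We need bounds that are uniform in all dimensions.

**Lemma 2.** Let $t\ge0$, and let $K$ be a real number with $\sqrt K\ge\sqrt k+1+t$ and $r+K\le N$. Then
$$\mathbb P\big(h\ge a(r/N)+a(K/N)\big)\le e^{-t^2/2}.$$

*Proof.* Put $\psi=a(r/N)+a(K/N)\le\pi/2$. Realize $\mathcal U$ as the range of an $N\times k$ standard Gaussian matrix $G$. Then $h\ge\psi$ if and only if
$$f(G):=\max_{\|\xi\|=1}\big(\cos\psi\,\|G_R\xi\|-\sin\psi\,\|G_{R^c}\xi\|\big)\ge0.$$
For unit vectors $y_1\in\mathbb R^R$ and $y_2\in\mathbb R^{R^c}$, let $y=\cos\psi\,y_1+\sin\psi\,y_2$. Then $-f=\min_{\xi,y_1}\max_{y_2}y^\top G\xi$, so $f$ is $1$-Lipschitz.

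Compare $y^\top G\xi$ with $g^\top\xi+\tilde g^\top y$, where $g,\tilde g$ are independent standard Gaussian vectors. The mean squared increments of the second process exceed those of the first by $2(1-\xi^\top\xi')(1-y^\top y')$. This is nonnegative and vanishes when $\xi=\xi'$. By (P1) and the bounds $\sqrt p-1\le\mathbb E\chi_p\le\sqrt p$,
$$\mathbb Ef\le\sqrt k+1+\sqrt r\cos\psi-\sqrt{N-r}\,\sin\psi=\sqrt k+1-\sqrt K\le-t.$$
Now apply (P2). ∎

**Lemma 3.** If $r+k\le N$ and $t\ge0$, then
$$\mathbb P\Big(h\le a(r/N)+a(k/N)-\frac{C+t}{\sqrt N}\Big)\le2e^{-ct^2}.$$

*Proof.* Write $a_0=a(r/N)$, $b=a(k/N)$ and $\psi=a_0+b\le\pi/2$. The angle $h$ is a $\frac\pi2$-Lipschitz function of the rotation that generates $\mathcal U$. By (P2), it suffices to prove $\mathbb Eh\ge\psi-C/\sqrt N$. Since $\sin h$ is the norm of an $r\times k$ corner of a Haar orthogonal matrix, its law is symmetric in $r$ and $k$. So we may assume $k\le r$.

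*1) A bidiagonal basis.* We use the Jacobi model of Edelman and Sutton [13] in geometric form. There are orthonormal vectors $e_j\in\mathbb R^R$ and $f_j\in\mathbb R^{R^c}$, and angles $\theta_j,\omega_j\in[0,\pi/2]$ with $\omega_0=0$, that have the following property. If
$$w_j=\sin\theta_j\,e_j+\cos\theta_j\,f_j,\qquad z_j=\cos\theta_j\,e_j-\sin\theta_j\,f_j,$$
then the vectors $x_j=\sin\omega_{j-1}\,z_{j-1}+\cos\omega_{j-1}\,w_j$ form an orthonormal basis of $\mathcal U$, and for $1\le j<k$
$$\sin^2\theta_j\sim\mathrm{Beta}\big(\tfrac{r-j+1}2,\tfrac{N-r-j+1}2\big),\qquad\sin^2\omega_j\sim\mathrm{Beta}\big(\tfrac{k-j}2,\tfrac{N-k-j+1}2\big).\tag{8}$$

To construct them, let $x_1=w_1$ be a uniform unit vector of $\mathcal U$. At step $j$, the vector $w_j$ is uniform on the unit sphere orthogonal to all $e_i,f_i$ with $i<j$. Splitting it along $R$ and $R^c$ defines $\theta_j,e_j,f_j$. Conditionally on the past, the part of $\mathcal U$ orthogonal to $x_1,\dots,x_j$ is Haar distributed in the $(N-2j+1)$-dimensional space orthogonal to $w_j$ and to all $e_i,f_i$ with $i<j$. Let $x_{j+1}$ be the normalized projection of $z_j$ onto that part. This defines $\omega_j$ and $w_{j+1}$. Invariance under rotations fixing $z_j$ gives the same description at step $j+1$, and (8) follows.

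*2) The first angles are nearly constant.* Let $m=\lfloor\sqrt k\rfloor$. An angle whose squared sine is $\mathrm{Beta}(p/2,q/2)$ has the law of the polar angle of an independent pair $(\chi_q,\chi_p)$. Moreover, $\mathbb E(\chi_p-\sqrt p)^2\le2$. Each of $r,N-r,k,N-k$ is at least $k$, so lowering it by at most $m$ changes its square root by at most $1$. Therefore
$$\mathbb E(\theta_j-a_0)^2\le C/N,\qquad\mathbb E(\omega_j-b)^2\le C/N\qquad(1\le j\le m,\ j<k).\tag{9}$$
The bound on $\theta_1$ holds for $k=1$ as well. If $k\le3$, we are done, because $h\ge\theta_1$ and $b\le C/\sqrt N$. Assume from now on that $k\ge4$. By (8) and $N\ge2k$, we also have $\mathbb E\sin^2\omega_j\le k/N$.

*3) A test vector.* Let $\xi_j=\sqrt{2/m}\,\sin(\pi(j-1)/m)$, so that $\xi_1=\xi_{m+1}=0$. Consider the unit vectors
$$x=\sum_{j\le m}\xi_jx_j\in\mathcal U,\qquad y=\sum_{j\le m}\xi_j(\sin\psi\,e_j+\cos\psi\,f_j).$$
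The component of $x$ in the plane of $e_j,f_j$ is $\xi_j\cos\omega_{j-1}\,w_j+\xi_{j+1}\sin\omega_j\,z_j$. Also,
$$\cos b\;w_j+\sin b\;z_j=\sin(\theta_j+b)\,e_j+\cos(\theta_j+b)\,f_j.$$
Hence the component of $x-y$ in that plane has norm at most
$$|\xi_j|\big(|\theta_j-a_0|+|\omega_{j-1}-b|+|\omega_j-b|\big)+|\xi_{j+1}-\xi_j|\sin\omega_j.$$
Since $\sum_j(\xi_{j+1}-\xi_j)^2\le2\pi^2/m^2\le C/k$, step 2 gives $\mathbb E\|x-y\|^2\le C/N$. The vector $y$ makes the angle $\pi/2-\psi$ with $\mathbb R^R$, so $h\ge\psi-\frac\pi2\|x-y\|$. Taking expectations finishes the proof. ∎

### 4.3 The closed form phase transition

**Theorem 2 ($\ell_1^*$ phase transition — typical worst case).** Let $\mathcal U$ and $\mathcal V$ be Haar distributed $k$-dimensional subspaces with an arbitrary joint law. Let $\kappa$ be given by (2) and (3), and let $t\ge0$.

(i) Suppose $M$ is reducible and $\sqrt k\le\sqrt\kappa-1-t$. With probability at least $1-2(n_1+n_2)e^{-t^2/2}$, the $\ell_0^*-\ell_1^*$-equivalence holds for all matrices with spans $\mathcal U,\mathcal V$. In particular,
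$$p_k\le2(n_1+n_2)e^{-t^2/2}.$$

(ii) Suppose $M$ is any mask and $\sqrt k\ge\sqrt\kappa+C+t$. With probability at least $1-4e^{-ct^2}$, some matrix with spans $\mathcal U,\mathcal V$ does not solve $\ell_1^*$. In particular,
$$p_k\ge1-4e^{-ct^2}.$$

*Proof.* (i) Apply Lemma 2 with $K=\kappa$ to both sides of each rectangle in $\mathcal F(M)$. Its hypothesis $r+K\le N$ follows from (4). By a union bound, with the stated probability all these rectangles satisfy
$$h(\mathcal U,R)+h(\mathcal V,T)<\varphi+a(\kappa/n_1)+a(\kappa/n_2)=\pi/2.$$
Corollary 1(i) applies.

(ii) Let $(R,T)$ attain the maximum in (3). If $|R|+k>n_1$, then $h(\mathcal U,R)=\pi/2$, while $h(\mathcal V,T)>0$ almost surely. Corollary 1(ii) then applies. The case $|T|+k>n_2$ is symmetric.

Otherwise use Lemma 3 on both sides, together with $a(k/n_i)-a(\kappa/n_i)\ge(\sqrt k-\sqrt\kappa)/\sqrt{n_i}$. With the stated probability,
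$$h(\mathcal U,R)+h(\mathcal V,T)>a\Big(\frac{|R|}{n_1}\Big)+a\Big(\frac{|T|}{n_2}\Big)+a\Big(\frac\kappa{n_1}\Big)+a\Big(\frac\kappa{n_2}\Big)\ge\frac\pi2.$$
Again Corollary 1(ii) applies. ∎

For reducible masks, Theorem 2 locates the PT at $(1+o(1))\kappa$ whenever $\kappa/\log n\to\infty$. For square panels with $k/n\to\beta$ and limiting angle $\varphi$, the PT is
$$\boxed{\ \beta_{wc}=\tfrac12(1-\sin\varphi).\ }\tag{10}$$
The block of [7] with $\eta\ge1/2$ has $\sin\varphi=2\sqrt{\eta-\eta^2}$, which gives (1).

Theorem 2 also shows that the statement in [7] needs two qualifications. For $\eta<1/2$, the threshold is $0$. For $\eta>1/2$, success is not guaranteed at $\beta=\beta_{wc}$ itself, since the ranks $k=\lfloor\kappa\pm n^{2/3}\rfloor$ give opposite outcomes.

**Corollary 2 (best staggered design; $(\alpha,\beta)$ representation).** Let $n_1=n_2=n$ and $k/n\to\beta\in(0,\frac12)$, and put $\gamma=\arcsin(1-2\beta)$. Among sequences of staggered masks with $p_k\to0$, the infimum of the limiting observed fraction $\alpha$ is
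$$\alpha_*=1-\tfrac12\sin\gamma\,(\sin\gamma-\gamma\cos\gamma).$$

*Proof.* By Theorem 2(ii), $p_k\to0$ forces $\limsup\varphi\le\gamma$. Number the rows and columns starting from the missing corner. If cell $(i,j)$ is missing, then so is an $i\times j$ rectangle. The rescaled missing cells therefore lie in $\{(x,y):a(x)+a(y)\le\varphi\}$. This region has area
$$\int_0^\varphi\sin^2(\varphi-s)\sin2s\,ds=\tfrac12\sin\varphi\,(\sin\varphi-\varphi\cos\varphi).$$
Conversely, fix $\varphi<\gamma$ and remove all cells contained in this region. The mask is staggered, and $p_k\to0$ by Theorem 2(i). ∎

### 4.4 Every mask has a phase transition

The argument adapts the sprinkling method of percolation theory. We show that adding about $\sqrt n$ random directions to the spans turns a near failure into a strict one.

**Lemma 4.** Let $W\ne0$ satisfy (6) for the projectors $P_0,Q_0$. Let $1\le m\le n_0-k$, and let $P,Q$ be rank-$k$ projectors with
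$$\delta:=\|P-P_0\|_F+\|Q-Q_0\|_F\le\frac m{50\sqrt{n_1n_2}}.$$
Let $\Pi_1,\Pi_2$ be Haar distributed rank-$m$ projectors in the ranges of $P^\perp,Q^\perp$. With probability at least $1-4e^{-m/11}$, the matrix $W$ satisfies (6) strictly for $P+\Pi_1,\ Q+\Pi_2$.

*Proof.* Put
$$s=\|PWQ\|_*,\qquad d=\|P^\perp WQ^\perp\|_*,\qquad b=\max\big(\|PWQ^\perp\|_F,\ \|P^\perp WQ\|_F\big).$$
Let $s',d'$ be the values of $s,d$ for the enlarged projectors.

*1) The first norm grows.* Any two matrices placed side by side satisfy $\|[E\ F]\|_*^2\ge\|E\|_*^2+\|F\|_*^2$. To see this, test against the contractions $[\cos\theta\,Z_1\ \ \sin\theta\,Z_2]$, where the contractions $Z_1,Z_2$ attain the two nuclear norms. If $b=\|PWQ^\perp\|_F$, this gives $s'^2\ge s^2+\|PW\Pi_2\|_F^2$. The other case is the transpose. By (7), outside an event of probability $2e^{-m/11}$,
$$s'^2\ge s^2+\frac m{4n}b^2.$$

*2) The second norm shrinks.* Say $n_1=n_0$, and write the SVD $P^\perp WQ^\perp=\sum\sigma_ix_iy_i^\top$. Then $d'\le\sum\sigma_i(1-\|\Pi_1x_i\|^2)^{1/2}$. By Cauchy–Schwarz and (7), outside an event of probability $2e^{-m/11}$,
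$$d'^2\le d\sum_i\sigma_i\big(1-\|\Pi_1x_i\|^2\big)\le\Big(1-\frac m{4n_0}\Big)d^2.$$

*3) Comparison.* Put $\Delta=b^2/n+d^2/n_0$. The two steps give $s'^2-d'^2\ge s^2-d^2+m\Delta/4$. If $s>d$, we are done.

Otherwise $\|W\|_F\le2(b+d)$, and in particular $\Delta>0$. Since $\|EF\|_*\le\|E\|_F\|F\|_F$, replacing $P_0,Q_0$ by $P,Q$ changes each side of (6) by at most $\delta\|W\|_F$. Hence $d-s\le4\delta(b+d)$. Using $bd\le\frac12\sqrt{n_1n_2}\,\Delta$ and $d^2\le\sqrt{n_1n_2}\,\Delta$, we obtain
$$d^2-s^2\le8\delta\,d(b+d)\le12\,\delta\sqrt{n_1n_2}\,\Delta<m\Delta/4.$$
Thus $s'>d'$. ∎

**Lemma 5.** Let $\mu$ be the Haar law on rank-$k$ projectors in $\mathbb R^N$, and let $0<\epsilon<1/2$. Let $\nu\le\mu/\epsilon$ be a probability measure. There is a coupling of $P_0\sim\nu$ and $P\sim\mu$ with
$$\mathbb P\Big(\|P-P_0\|_F>C\sqrt{\log(1/\epsilon)/N}\Big)\le\epsilon/4.$$

*Proof.* Put $s=C\sqrt{\log(1/\epsilon)/N}$ with $C$ large, and let $E$ be closed. If $\mu(E)\le\epsilon^2/4$, then $\nu(E)\le\epsilon/4$.

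Otherwise apply (P2) to the distance from $E$, which is a $2$-Lipschitz function of the generating rotation. Its lower tail bound shows that its mean is at most $s/2$. Its upper tail bound then gives $\mu(E^s)\ge1-\epsilon/4$.

In both cases $\nu(E)\le\mu(E^s)+\epsilon/4$, and (P4) applies. ∎

**Theorem 3 ($\ell_1^*$ phase transition — arbitrary mask).** For every mask, $k_*=\min\{k:p_k>1/2\}$ exists, and for $1\le k\le n_0$
$$p_k\le2e^{-c(k-k_*)^2/n}\quad\text{if }k<k_*,\qquad\quad p_k\ge1-2e^{-c(k-k_*)^2/n}\quad\text{if }k\ge k_*.$$
The same holds for any linear observation map with a nonzero kernel $\mathcal N$. The order $\sqrt n$ of the window cannot be improved in general.

*Proof.* At $k=n_0$, a fixed nonzero $W\in\mathcal N$ almost surely satisfies (6) strictly. So $p_{n_0}=1$, and $k_*$ exists. We claim that for $0<\epsilon<1/2$,
$$p_k>\epsilon\quad\text{and}\quad C\sqrt{n\log(1/\epsilon)}\le m\le n_0-k\qquad\Longrightarrow\qquad p_{k+m}\ge1-\epsilon.\tag{11}$$

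Take an admissible random matrix that fails with probability greater than $\epsilon$, and condition on its failure. Each of its projectors $P_0,Q_0$ now has a law bounded by $1/\epsilon$ times the Haar law. By Lemma 1, they satisfy (6) for some nonzero $W\in\mathcal N$.

Draw Haar projectors $P$ and $Q$ from $P_0$ and $Q_0$ using the couplings of Lemma 5. If $C$ in (11) is large, the hypothesis of Lemma 4 holds with probability at least $1-\epsilon/2$. Also $m\ge m^2/n\ge C^2\log(1/\epsilon)$, so $4e^{-m/11}\le\epsilon/2$.

Now add $m$ fresh random directions to each span. The enlarged spans are Haar distributed. With probability at least $1-\epsilon$, they satisfy (6) strictly for $W$. Lemma 1 gives (11).

For $k>k_*$, apply (11) from $k_*$ to $k$, with $m=k-k_*$ and $\epsilon=e^{-m^2/(C^2n)}$. For $k<k_*-1$, apply its contrapositive from $k$ to $k_*-1$, with $m=k_*-1-k\ge(k_*-k)/2$ and the same formula for $\epsilon$. The cases $\epsilon\ge1/2$ and $k\in\{k_*-1,k_*\}$ are trivial for small $c$. No property of $\mathcal N$ other than linearity was used.

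For optimality, remove one diagonal entry from an $n\times n$ panel. Let $\zeta\sim\mathrm{Beta}(\frac k2,\frac{n-k}2)$, which is the law of a diagonal entry of $P$. Corollary 1, with $\mathcal U=\mathcal V$ for the lower bound, gives
$$\mathbb P(\zeta>1/2)\le p_k\le2\,\mathbb P(\zeta>1/2).$$
For $k=\lfloor n/2-s\sqrt n\rfloor$, the central limit theorem gives $\mathbb P(\zeta>1/2)\to\Phi(-\sqrt2\,s)$, where $\Phi$ is the standard normal distribution function. Hence $p_k$ stays bounded away from $0$ and $1$ for $1\le s\le2$. ∎

### 4.5 Numerical examples

The table evaluates (10) and Corollary 2 for square panels. It shows the critical fraction of missing entries. A linear roll-out removes the triangle $x+y\le s$, where $s\le1$. Its angle is $2a(s/2)$, so it has the same PT as a square block of half its area.

| $\beta$ | square block [7] | linear roll-out | best staggered mask |
|---|---|---|---|
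| 0.05 | 7.96% | 15.91% | 18.54% |
| 0.10 | 4.00% | 8.00% | 9.74% |
| 0.20 | 1.00% | 2.00% | 2.56% |

For an example that is not staggered, take $q\ge3$ equal cohorts and $q+1$ equal periods. Observe cohort $i$ only in periods $i$ and $i+1$. This rotating panel is reducible, and
$$\varphi=\max_{1\le i<q}\Big[a\Big(\frac iq\Big)+a\Big(\frac{q-i}{q+1}\Big)\Big]<\frac\pi2.$$
So a rank proportional to $n$ is recoverable, although only a fraction $2/(q+1)$ of the entries is seen.

## 5 The typical asymmetric scenario

As in [8], let $U$ and $V$ now be independent Haar distributed frames, and let $k/n_i\to\beta_i\in(0,1)$. Define $\varphi_a\in(0,\pi/2)$ by
$$\sin^2\varphi_a=(1-\beta_1)(1-\beta_2).$$

### 5.1 Free probability analysis of one rectangle

Following [7, 8], we use the $S$-transform [20]. If $\Psi(w)=\sum_{j\ge1}m_jw^j$ is the moment series of a law, then $S(z)=\frac{1+z}z\Psi^{-1}(z)$. It is multiplicative over free products. The free Poisson law of rate $\rho$ has $S(z)=1/(\rho+z)$. For $\rho>1$, its inverse has $S(z)=\rho-1-z$, by the inversion rule in [16].

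We also need the following consequence of [15, Corollary 5], whose rate function vanishes only at the spectral edge.

**(P5)** Let $A,B$ be sequences of uniformly bounded symmetric matrices with limiting spectral laws $\mu_1,\mu_2$. Suppose their largest eigenvalues tend to the right edges of these laws. If $O$ is Haar orthogonal, then $\lambda_{\max}(A+OBO^\top)$ tends in probability to the right edge of $\mu_1\boxplus\mu_2$.

**Lemma 6.** Let $|R|/n_1\to x_1$ and $|T|/n_2\to x_2$, with $0<x_i<1-\beta_i$. Then $\lambda_{\max}(A_R+B_T)$ tends in probability to a constant $L$. If $a(x_1)+a(x_2)<\varphi_a$, then $L<1$. If $a(x_1)+a(x_2)>\varphi_a$, then $L>1$.

*Proof.* *1) From a sum to a product.* The matrices $A_R,B_T$ are independent and orthogonally invariant. Their limiting laws have right edges $\sin^2(a(x_i)+a(\beta_i))<1$ [25]. By Lemmas 2 and 3, their norms converge to these edges. Hence (P5) gives $L=\|\mathsf a+\mathsf b\|$, where $\mathsf a,\mathsf b$ are free and have these laws.

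Put $\mathsf f_1=\mathsf a(1-\mathsf a)^{-1}$, $\mathsf f_2=\mathsf b(1-\mathsf b)^{-1}$ and $\mathsf f=\mathsf f_2^{1/2}\mathsf f_1\mathsf f_2^{1/2}$. Then
$$\mathsf a+\mathsf b\preceq1\iff\mathsf b^{1/2}(1-\mathsf a)^{-1}\mathsf b^{1/2}\preceq1\iff\mathsf b^{1/2}\mathsf f_1\mathsf b^{1/2}\preceq1-\mathsf b\iff\mathsf f\preceq1.$$
The same chain holds for strict inequalities, meaning positive invertible differences. So $L-1$ and $\|\mathsf f\|-1$ have the same sign.

*2) The norm of $\mathsf f$.* Write $U=G(G^\top G)^{-1/2}$ with $G$ Gaussian. Then $A_R(I-A_R)^{-1}$ is similar to $(G_R^\top G_R)(G_{R^c}^\top G_{R^c})^{-1}$, and likewise for $B_T$. Thus $\mathsf f_i$ has $S$-transform $(\lambda_i-z)/(\rho_i+z)$, where
$$\rho_i=x_i/\beta_i,\qquad\lambda_i=(1-x_i-\beta_i)/\beta_i.$$
Near $0$, the moment series $\Psi$ of $\mathsf f$ is therefore the inverse function of $1/g$, where $g=g_1/g_2$ and
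$$g_1(z)=(1+z)(\rho_1+z)(\rho_2+z),\qquad g_2(z)=z(\lambda_1-z)(\lambda_2-z).$$

The function $g$ tends to $+\infty$ at both ends of $J=(0,\min_i\lambda_i)$. Let $z_*\in J$ be a critical point. The polynomial $g_1-g(z_*)g_2$ has degree at most three, is positive at both ends of $J$, and has a double zero at $z_*$. By parity it has no other zero in $J$. So $z_*$ is the strict minimizer of $g$ on $J$, and it is the only critical point there.

The inverse of $1/g$ is thus real analytic on $[0,1/g(z_*))$, and its derivative blows up at the right end. The blow-up shows that the radius of convergence $1/\|\mathsf f\|$ of $\Psi$ is at most $1/g(z_*)$. It cannot be smaller, because $\Psi$ is singular at $1/\|\mathsf f\|$ by Pringsheim's theorem. Hence $\|\mathsf f\|=\min_Jg$.

*3) Comparison with $1$.* Put $u=\sqrt{(1-x_1)(1-x_2)}$, $v=\sqrt{x_1x_2}$ and $w=\cos\varphi_a$. Then $u-v=\cos(a(x_1)+a(x_2))$ and $w^2=\beta_1+\beta_2-\beta_1\beta_2$. Expanding gives
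$$\beta_1\beta_2\big(g_1(z)-g_2(z)\big)=(wz-v)^2+\big((v+w)^2-u^2\big)z.$$
If $u-v<w$, this is positive on $J$, so $\|\mathsf f\|>1$.

If $u-v>w$, it is negative at $z_0=v/w$. Then $g_2(z_0)>0$, so either $z_0\in J$ or $z_0>\max_i\lambda_i$. The linear coefficient $\rho_1\rho_2+\rho_1+\rho_2-\lambda_1\lambda_2$ of $g_1-g_2$ is negative in this case. Since $w^2\ge\beta_1\beta_2$, we get $z_0^2\le\rho_1\rho_2<\lambda_1\lambda_2$. Hence $z_0\in J$, and $\|\mathsf f\|<1$. ∎

### 5.2 The asymmetric phase transition

**Theorem 4 ($\ell_1^*$ phase transition — typical asymmetric scenario).** Let $X_{sol}=U\Sigma V^\top$, with $U,V$ as above and arbitrary positive singular values. Let $\varphi(M)\to\varphi_\infty$.

(i) If the masks are reducible and $(1-\beta_1)(1-\beta_2)>\sin^2\varphi_\infty$, then the $\ell_0^*-\ell_1^*$-equivalence holds with probability tending to $1$.

(ii) For any masks, if $(1-\beta_1)(1-\beta_2)<\sin^2\varphi_\infty$, then $X_{sol}$ solves $\ell_1^*$ with probability tending to $0$.

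*Proof.* (i) Fix $\varphi'\in(\varphi_\infty,\varphi_a)$. Take a fine finite grid of points $(x_1,x_2)$ with positive coordinates on the curve $a(x_1)+a(x_2)=\varphi'$. These points satisfy $x_i<1-\beta_i$. For large $n$, each rectangle in $\mathcal F(M)$ lies inside a rectangle, not necessarily missing, of size $\lceil x_1n_1\rceil\times\lceil x_2n_2\rceil$ for some grid point. Enlarging a rectangle increases $A_R+B_T$.

For an enlarged rectangle, $\lambda_{\max}(A_R+B_T)$ is bounded and $C$-Lipschitz in $(U,V)$. Its mean tends to a number below $1$ by Lemma 6. By (P2), it reaches $1$ with exponentially small probability. A union bound over $\mathcal F(M)$ and Theorem 1(ii) finish the proof.

(ii) It suffices to argue along subsequences on which the proportions of a maximizing rectangle converge. After shrinking that rectangle, we may assume that the limits satisfy
$$\varphi_a<a(x_1)+a(x_2)<\min_ia(1-\beta_i).$$
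If both $x_i$ are positive, apply Lemma 6 and Theorem 1(i).

Suppose $x_1=0$; the other case is symmetric. Then $(1-\beta_1)(1-\beta_2)<x_2<1-\beta_2$. Let $y^\top$ be a row of $U_R$. Its direction is uniform and independent of $B_T$, and $\|y\|^2\to\beta_1$. The norm of $B_T$ has a limit below $1$, and $\mathsf f_2$ has mean $\rho_2/\lambda_2$. Hence, in probability,
$$y^\top(I-B_T)^{-1}y\to\beta_1\Big(1+\frac{\rho_2}{\lambda_2}\Big)=\frac{\beta_1(1-\beta_2)}{1-\beta_2-x_2}>1.$$
So $yy^\top+B_T\not\preceq I$ with probability tending to $1$, and Theorem 1(i) applies. ∎

For square panels the asymmetric PT is $\beta=1-\sin\varphi_\infty$, exactly twice (10). The doubling found in [8] for a square block therefore holds for every staggered mask on a square panel.

## 6 Conclusion

For staggered and other reducible masks, exact recovery is decided by the missing rectangles. Both the worst case and the asymmetric PT then depend on the mask only through the angle $\varphi$. For an arbitrary mask, the worst case PT is still sharp, and Theorem 2(ii) bounds its location from above. We have not determined that location for general non-reducible masks.

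## Appendix A. Proof of Theorem 1(ii)

The induction needs a version in which rows and columns are replaced by blocks. For a $p\times q$ mask, let $U_1,\dots,U_p$ and $V_1,\dots,V_q$ be matrices with $k$ columns and any numbers of rows. Stack them into $U$ and $V$. Put $A_i=U_i^\top U_i$ and $B_j=V_j^\top V_j$, and let $A_R,B_T$ be the corresponding sums. Masks without zeros are allowed here.

**Lemma 7.** Every reducible $p\times q$ mask has a list $\mathcal F(M)$ of at most $p+q-2$ missing rectangles with the following property. Suppose
$$U^\top U=V^\top V=\Gamma\succ0\qquad\text{and}\qquad A_R+B_T\prec\Gamma\ \text{ for all }(R,T)\in\mathcal F(M).$$
Then:

(a) There is a block matrix $Z$ with $Z_{ij}=0$ whenever $M_{ij}=0$, with $\|Z\|\le1$ and $ZV=U$, and such that $\|Zy\|=\|y\|$ only for $y$ in the range of $V$.

(b) For every invertible $k\times k$ matrix $\Sigma$, no other matrix of rank at most $k$ has the same observed blocks as $U\Sigma V^\top$.

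*Proof.* A contraction with $ZV=U$ is isometric on the range of $V$, so it also satisfies $Z^\top U=V$. The last condition in (a) says that the singular value $1$ has multiplicity exactly $k$. The lemma is therefore invariant under transposition. We argue by induction on $p+q$, and it suffices to treat the deletion of a row.

*1) The mask $[1]$.* Take the empty list and $Z=U\Gamma^{-1}V^\top$. Claim (b) is trivial.

*2) Row $i$ duplicates row $i'$.* Merge $U_i$ and $U_{i'}$ into one block and use the lemma for the smaller mask. In its list, add $i$ to every $R$ that contains $i'$.

*3) Row $i$ has a single $1$, in column $j$.* Reducible masks have no zero rows, so if $q=1$ we are in case 2. Let $q\ge2$, and let $M'$ be the reducible mask obtained by deleting row $i$. The list $\mathcal F(M)$ consists of

- the rectangle $(\{i\},\{j\}^c)$;
- each $(R,T)\in\mathcal F(M')$ with $j\in T$;
- the rectangle $(R\cup\{i\},T)$, for each $(R,T)\in\mathcal F(M')$ with $j\notin T$.

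All of these are missing in $M$. The condition for the first one reads $B_j-A_i\succ0$.

Let $U'$ be $U$ without $U_i$. Let $V'$ be $V$ with $V_j$ replaced by the invertible matrix $V_j'=(B_j-A_i)^{1/2}$. Both have Gram matrix $\Gamma'=\Gamma-A_i\succeq B_j-A_i\succ0$. Subtracting $A_i$ from both sides of the other conditions in $\mathcal F(M)$ gives exactly the hypotheses for $M',U',V'$. So (a) and (b) hold for these data. Let $Z'$ be the matrix in (a).

*Proof of (a).* Given $y=(y_1,\dots,y_q)$, put $\xi=B_j^{-1}V_j^\top y_j$. Then $V_j\xi$ is the orthogonal projection of $y_j$ onto the range of $V_j$. Let $y'$ be $y$ with $y_j$ replaced by $V_j'\xi$. Define $Zy$ to have $i$-th block $U_i\xi$ and remaining blocks $Z'y'$.

This $Z$ vanishes on the missing blocks and satisfies $ZV=U$. Moreover,
$$\|Zy\|^2\le\|U_i\xi\|^2+\|y'\|^2=\|V_j\xi\|^2+\sum_{l\ne j}\|y_l\|^2\le\|y\|^2.$$
Equality forces $y_j=V_j\xi$ and $y'=V'\xi'$ for some $\xi'$. Since $V_j'$ is invertible, $\xi'=\xi$. Hence $y=V\xi$.

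*Proof of (b).* Let $\tilde U\tilde V^\top$, with factors of $k$ columns, have the same observed blocks as $U\Sigma V^\top$. Put $L=V_j'B_j^{-1}V_j^\top$, so that $LV_j=V_j'$. Form $\tilde U'$ by dropping $\tilde U_i$, and form $\tilde V'$ by replacing $\tilde V_j$ with $L\tilde V_j$.

The matrices $\tilde U'\tilde V'^\top$ and $U'\Sigma V'^\top$ agree on the observed blocks of $M'$, so they are equal by induction. They have rank $k$. After changing the factorization, we may therefore assume $\tilde U'=U'\Sigma$ and $\tilde V'=V'$.

Multiplying the observed identity $\tilde U_i\tilde V_j^\top=U_i\Sigma V_j^\top$ on the right by $L^\top$ gives $\tilde U_i=U_i\Sigma$. Thus $\tilde U=U\Sigma$, and only $\tilde V_j$ remains to be identified.

The block column $U\Sigma(\tilde V_j-V_j)^\top$ vanishes on the observed blocks, and the $j$-th block column $Z_{\cdot j}$ vanishes on the others. Using $Z^\top U=V$, we get
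$$0=Z_{\cdot j}^\top U\Sigma(\tilde V_j-V_j)^\top=V_j\Sigma(\tilde V_j-V_j)^\top.$$
Since $B_j\succ0$, the matrix $V_j\Sigma$ is injective. So $\tilde V_j=V_j$. ∎

To prove Theorem 1(ii), apply Lemma 7 with single rows as blocks and $\Gamma=I$. Part (b) says that $X_{sol}$ is the unique solution of $\ell_0^*$.

Now let $X$ be feasible with $\|X\|_*\le\|X_{sol}\|_*$. With $Z$ from (a),
$$\|X\|_*\ge\langle Z,X\rangle=\langle Z,X_{sol}\rangle=\|X_{sol}\|_*,$$
so equality holds throughout. Hence $\|Zy\|=\|y\|$ for every right singular vector $y$ of $X$ with a nonzero singular value. By (a), all these vectors lie in $\mathcal V$, so $\operatorname{rank}X\le k$. By (b), $X=X_{sol}$. ∎
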